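# A Short Analysis of Variance-Reduced Switching in Functionally Constrained Federated Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Switching methods enforce a functional constraint in federated learning by choosing, in each round, between an objective step and a constraint step. Upadhyay, Moon, Luo and Hashemi proved high-probability rates for such a method with direct, momentum and STORM constraint estimators. Their results cover partial participation, convex objectives with bi-directional compression, and weakly convex objectives. We give a short, self-contained proof of these results for the same algorithm and parameter schedules. One potential function covers the compressed, projected and weakly convex cases. A convex combination with the Slater point replaces Lagrangian duality. One scalar moment inequality replaces the sub-Gaussian concentration bounds and the stopping-time argument, and extends the rates to sub-exponential noise. A separate appendix recovers the original explicit thresholds and constants.

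## 1 Introduction

A model trained by federated learning often has to meet a safety or fairness requirement, and the data defining that requirement are spread over the clients. This leads to the problem

$$
w^\star\in\operatorname*{argmin}_{w\in\mathcal X}\ F(w):=\frac1n\sum_{i=1}^n f_i(w)
\quad\text{s.t.}\quad G(w):=\frac1n\sum_{i=1}^n g_i(w)\le0. \tag{1}
$$

A switching method (Polyak, 1967; Lan and Zhou, 2020) descends on $F$ when an estimate of $G$ is below a threshold, and descends on $G$ otherwise. Upadhyay, Moon, Luo and Hashemi (2026), henceforth UMLH, showed that recursive estimates of $G$ give vanishing error with a fixed number of clients and samples per round. We reprove their two main theorems.

**Why the analysis is delicate.** The error of a recursive estimator depends on how far the model moves. That movement is driven by unbounded stochastic subgradients and is amplified by compression. Conditioning on small movements would destroy the martingale structure, so UMLH stop the estimator's noise at the first large movement. They also use a vector concentration inequality, a martingale for sampling without replacement, three descent arguments, and a bound on Lagrange multipliers.

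Earlier analyses do not supply a shortcut. Both the centralized analysis of Luo et al. (2026a) and Safe-EF (Islamov et al., 2025) assume almost surely bounded stochastic subgradients.

**Pathwise bounds first, moments last.** We treat the largest stochastic subgradient norm of the run as a random variable $H$, and prove the optimization inequalities on every sample path in terms of $H$. We then take $L^p$ norms with $p$ of order $\log(K/\delta)$, where $K$ is the number of rounds and $\delta$ is the failure probability. The $L^p$ norm of a martingale is controlled by the *unconditional* norms of its increments. It is therefore harmless that $H$ depends on the future.

**Contributions.** We address three questions.

**Q1. How much probability is needed?** One inequality for real martingales (Lemma 4, proved in a few lines), followed by Markov's inequality.

**Q2. Do the different regimes need different descent arguments?** No. One potential serves all of them (Lemma 2), and the weakly convex case needs no multiplier (Lemma 3).

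**Q3. Is anything lost?** The rates and their dependence on compression are unchanged, and they hold under weaker tail assumptions. The moment bounds carry extra logarithms and ignore some gains from batching. Appendix B removes these losses and recovers the explicit Theorems 3–5 of UMLH. The main theorems do not depend on that appendix.

## 2 Problem Setup and Preliminaries

The model, algorithm and assumptions are those of UMLH.

**Notation.** We write $\Pi$ for Euclidean projection onto $\mathcal X$, and $\mathcal W=\{w\in\mathcal X:G(w)\le0\}$. The symbols $\nabla f_i,\nabla g_i$ denote selected subgradients, and $\nabla F,\nabla G$ denote their averages. All selections and oracles are measurable. A random vector $Y$ is *$\sigma$-light* if $\mathbb EY=0$ and $\mathbb E\exp(\|Y\|^2/\sigma^2)\le2$. For $\sigma=0$ this means $Y=0$.

**Sampling model.** Round $k$ uses two uniformly random subsets of the clients. First, the $m_{\rm val}$ clients in $C_k$ each draw $B_{\rm val}$ samples $\xi_{k,i,b}\sim\mathcal D_i$. Then the $m$ clients in $S_k$ each draw $B$ samples $\zeta_{k,i,b}\sim\mathcal D_i$. Each subset is independent of everything before it. Given the subsets, the samples are fresh and independent. (UMLH write $m_{\rm up},B_{\rm g}$ for $m,B$.)

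**Constraint estimators.** Let $\widehat G_k(w)$ be the average of $g_i(w,\xi_{k,i,b})$ over $i\in C_k$ and $b\le B_{\rm val}$. For $\alpha\in(0,1]$ and $\beta=1-\alpha$, set

$$
Z_0=\widehat G_0(w_0),\qquad Z_k=\widehat G_k(w_k)+\beta\bigl(Z_{k-1}-\widehat G_k(u_k)\bigr). \tag{2}
$$

*Momentum* takes $u_k=w_k$, and *STORM* takes $u_k=w_{k-1}$. *Direct* switching is momentum with $\alpha=1$.

**Algorithm 1 (UMLH).** Choose $w_0\in\mathcal X$, a stepsize $\eta>0$ and a threshold $\theta$. Put $y_0=w_0$ and $r_0^{(i)}=0$. For $k=0,\dots,K-1$:

1. Form $Z_k$ and set $I_k=\mathbf 1\{Z_k\le\theta\}$.
2. Each $i\in S_k$ computes
$$\widehat h_k^i=\frac1B\sum_{b=1}^B\bigl[I_k\nabla f_i(w_k;\zeta_{k,i,b})+(1-I_k)\nabla g_i(w_k;\zeta_{k,i,b})\bigr].$$
Write $h_k=\frac1m\sum_{i\in S_k}\widehat h_k^i$.
3. *Without compression,* set $w_{k+1}=\Pi(w_k-\eta h_k)$.
4. *With compression,* each $i\in S_k$ sends $v_k^i=\mathcal Q_i(r_k^{(i)}+\widehat h_k^i)$ and stores $r_{k+1}^{(i)}=r_k^{(i)}+\widehat h_k^i-v_k^i$. The other residuals are unchanged. With $v_k=\frac1m\sum_{i\in S_k}v_k^i$, set
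$$y_{k+1}=y_k-\eta v_k,\qquad w_{k+1}=\Pi\bigl(w_k+\mathcal Q_0(\Pi y_{k+1}-w_k)\bigr).$$

The following assumptions hold for all clients $i$ and all deterministic $w,w'\in\mathcal X$, with $D,L>0$.

**Assumption 1 (Domain).** The set $\mathcal X\subset\mathbb R^d$ is compact and convex with diameter at most $D$, and (1) has a solution $w^\star$.

**Assumption 2 (Functions).** On an open convex set containing $\mathcal X$, the functions $f_i,g_i$ are $L$-Lipschitz, and $g_i$ and $f_i+\frac\rho2\|\cdot\|^2$ are convex. Thus, for $y$ in that set,

$$
f_i(y)\ge f_i(w)+\langle\nabla f_i(w),y-w\rangle-\tfrac\rho2\|y-w\|^2. \tag{3}
$$

**Assumption 3 (Constraint noise).** The error $g_i(w,\xi)-g_i(w)$ is $\sigma_{\rm val}$-light. The error $\frac1{m_{\rm val}}\sum_{i\in C_k}g_i(w)-G(w)$ is $(\sigma_{\rm pp}/\sqrt{m_{\rm val}})$-light. We put

$$V=\frac{\sigma_{\rm pp}^2}{m_{\rm val}}+\frac{\sigma_{\rm val}^2}{m_{\rm val}B_{\rm val}}.$$

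**Assumption 4 (Gradient noise).** The errors $\nabla f_i(w;\zeta)-\nabla f_i(w)$ and $\nabla g_i(w;\zeta)-\nabla g_i(w)$ are $\sigma_{\rm g}$-light.

**Assumption 5 (For STORM only).** The error $g_i(w,\xi)-g_i(w',\xi)-g_i(w)+g_i(w')$ is $\sigma_\Delta\|w-w'\|$-light.

## 3 Federated Stochastic Switching: Main Results

Fix a burn-in $0\le k_0<K$ and define

$$
\mathcal K=\{k_0,\dots,K-1\},\quad N=K-k_0,\quad \mathcal A=\{k\in\mathcal K:I_k=1\},\quad \bar w=\frac1{|\mathcal A|}\sum_{k\in\mathcal A}w_k .
$$

### 3.1 Convex Objectives

**Assumption 6 (For compression only).** The compressors are deterministic and measurable. For some $q_{\rm c},q_0\in(0,1]$, all $v$ and all clients $i$,

$$\|\mathcal Q_i(v)-v\|^2\le(1-q_{\rm c})\|v\|^2,\qquad \|\mathcal Q_0(v)-v\|^2\le(1-q_0)\|v\|^2 .$$

Without compression, set $q_{\rm c}=q_0=1$. Write $q=q_{\rm c}q_0$. For $K\ge3$, the schedules and rates are as follows.

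| Mode | $\alpha$ | $k_0$ | $\eta\asymp$ | Rate $\epsilon_K$ |
|---|---|---|---|---|
| Direct | $1$ | $0$ | $D\sqrt q/(LK^{1/2})$ | $K^{-1/2}/\sqrt q+\sqrt V$ |
| Momentum | $K^{-1/2}$ | $\lceil\log K/(2\alpha)\rceil$ | $D\sqrt q/(LK^{3/4})$ | $K^{-1/4}/\sqrt q$ |
| STORM | $K^{-2/3}$ | $\lceil\log K/(2\alpha)\rceil$ | $D\sqrt q/(LK^{2/3})$ | $K^{-1/3}/\sqrt q$ |

The notation $\widetilde{\mathcal O}$ hides powers of $\log(K/\delta)$ and constants depending on the fixed problem, noise, batch and participation parameters. It hides no dependence on $q_{\rm c}$ or $q_0$, and in direct mode none on $V$.

**Theorem 1 (Convex objectives; UMLH, Theorem 1).** *Suppose Assumptions 1–6 hold with $\rho=0$, and let $\delta\in(0,1)$. In each mode, with or without compression, an explicit threshold $\theta$ ensures that with probability at least $1-\delta$ we have $\mathcal A\ne\varnothing$ and*

$$\max\{F(\bar w)-F(w^\star),\,G(\bar w)\}\le\widetilde{\mathcal O}(\epsilon_K).$$

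*In direct mode, the term $\sqrt V$ is absent from the bound on the objective gap.*

### 3.2 Weakly Convex Objectives

Fix $\widehat\rho>\rho$ and put $\mu=\widehat\rho-\rho$. Stationarity is measured by the distance to the constrained proximal point

$$\widehat w(w)=\operatorname*{argmin}_{y\in\mathcal W}\Phi_w(y),\qquad \Phi_w(y)=F(y)+\tfrac{\widehat\rho}2\|y-w\|^2 .$$

This point is well defined because $\Phi_w$ is continuous and $\mu$-strongly convex on the compact convex set $\mathcal W$.

**Assumption 7 (Slater point).** Some $w_{\rm feas}\in\mathcal X$ satisfies $G(w_{\rm feas})\le-\sigma_{\rm s}<0$.

**Theorem 2 (Weakly convex objectives; UMLH, Theorem 2).** *Suppose Assumptions 1–5 and 7 hold, there is no compression, and $\delta\in(0,1)$. In each mode, an explicit threshold $\theta$ ensures that with probability at least $1-\delta$ we have $\mathcal A\ne\varnothing$ and*

$$\frac1{|\mathcal A|}\sum_{k\in\mathcal A}G(w_k)\le\widetilde{\mathcal O}(\epsilon_K),\qquad
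\frac1{|\mathcal A|}\sum_{k\in\mathcal A}\|w_k-\widehat w(w_k)\|\le\widetilde{\mathcal O}(\sqrt{\epsilon_K}).$$

The three stationarity rates are therefore $K^{-1/4}+V^{1/4}$, $K^{-1/8}$ and $K^{-1/6}$. Both theorems follow from Theorem 3 in Appendix A, which allows arbitrary $\eta$, $\alpha$ and $k_0$.

## 4 Conclusion

The guarantees for federated switching follow from one pathwise descent inequality and a variance-type calculation in $L^p$. The calculation uses noise moments of only one logarithmic order. Like the original analysis, ours does not cover weakly convex objectives with compression, where the virtual iterate can lie far from $\mathcal X$.

## A Proofs

### A.1 Proof Preliminaries

Taking $y=w+t\nabla f_i(w)$ in (3) and letting $t\downarrow0$ gives $\|\nabla f_i(w)\|\le L$. Likewise $\|\nabla g_i(w)\|\le L$. Given everything drawn before $S_k$, the mean of $h_k$ is

$$\bar h_k=I_k\nabla F(w_k)+(1-I_k)\nabla G(w_k).$$

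We handle two settings together, each with a set $\mathcal P\subseteq\mathcal W$ and comparators $c_k\in\mathcal P$.

- The *convex setting* has the hypotheses of Theorem 1, with $\mathcal P=\{w^\star\}$ and $c_k=w^\star$.
- The *proximal setting* has the hypotheses of Theorem 2, with $\mathcal P=\mathcal W$ and $c_k=\widehat w(w_k)$.

Randomness enters only through the following quantities:

$$
H=\max_{k<K,\ i\in S_k}\|\widehat h_k^i\|,\qquad
Q=\Bigl(\frac1N\sum_{k\in\mathcal K}\|h_k\|^2\Bigr)^{1/2}\le H,
$$

$$
M=\frac1N\sum_{k\in\mathcal K}\langle\bar h_k-h_k,w_k-c_k\rangle,\qquad T_k=Z_k-G(w_k).
$$

For nonnegative numbers $\bar H,\bar Q,\bar M,\Gamma$, define the event

$$\mathcal E=\Bigl\{H\le\bar H,\ \ Q\le\bar Q,\ \ M\le\bar M,\ \ \max_{k\in\mathcal K}|T_k|\le\Gamma\Bigr\}.$$

If both settings apply, $\mathcal E$ requires the bound for both versions of $M$.

### A.2 Compression and the common potential

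Define the virtual iterate $x_k=w_0-\eta\sum_{t<k}h_t$ with compression, and $x_k=w_k$ without. For $j\in\{{\rm c},0\}$, put $\gamma_j=\sqrt{1-q_j}$ and $\tau_j=\gamma_j/(1-\gamma_j)$. Then

$$\tau_j\le 2\gamma_j/q_j,\qquad 1+2\tau_j=(1+\gamma_j)^2/q_j\le4/q_j. \tag{4}$$

Set

$$\kappa_1=(1+2\tau_{\rm c})(1+2\tau_0)\le\frac{16}q,\qquad
\kappa_2=\frac nm\tau_{\rm c}+(1+2\tau_{\rm c})\tau_0\le\frac{2n/m+8}q .$$

**Lemma 1 (Compression).** *On every sample path, $\|w_{k+1}-w_k\|\le\kappa_1\eta H$ and $\|w_k-\Pi x_k\|\le\kappa_2\eta H$.*

*Proof.* Without compression, $\kappa_1=1$ and $\kappa_2=0$, and the claims hold because $\Pi$ is nonexpansive.

With compression, we use one observation twice. Suppose that

$$s_0=0,\qquad s_{t+1}=s_t+a_t-b_t,\qquad \|s_{t+1}\|\le\gamma_j\|s_t+a_t\|,\qquad \|a_t\|\le U.$$

Since $\gamma_j(\tau_j+1)=\tau_j$, induction and the triangle inequality give

$$\|s_t\|\le\tau_jU,\qquad\|b_t\|\le(1+2\tau_j)U. \tag{5}$$

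*Uplink.* Apply (5) to $(s,a,b)=(r^{(i)},\widehat h^i,v^i)$ along the rounds in which client $i$ is selected. This gives $\|r_k^{(i)}\|\le\tau_{\rm c}H$ and $\|v_k\|\le(1+2\tau_{\rm c})H$.

*Downlink.* Take $s_k=\Pi y_k-w_k$, $a_k=\Pi y_{k+1}-\Pi y_k$ and $b_k=w_{k+1}-w_k$. Nonexpansiveness gives $\|a_k\|\le(1+2\tau_{\rm c})\eta H$ and

$$\|s_{k+1}\|\le\|s_k+a_k-\mathcal Q_0(s_k+a_k)\|\le\gamma_0\|s_k+a_k\|.$$

So (5) yields the first claim, and also $\|w_k-\Pi y_k\|\le\tau_0(1+2\tau_{\rm c})\eta H$. The second claim follows because

$$y_k-x_k=\eta\sum_{t<k}(h_t-v_t)=\frac\eta m\sum_{i=1}^n r_k^{(i)}$$

has norm at most $\frac nm\tau_{\rm c}\eta H$. ∎

Let $\iota=1$ with compression and $\iota=0$ without.

**Lemma 2 (Descent).** *In both settings and on every sample path,*

$$\frac1N\sum_{k\in\mathcal K}\langle h_k,w_k-c_k\rangle\le\frac{D^2}{2\eta N}+\frac{\iota k_0DH}N+\frac{\eta Q^2}2+\kappa_2\eta HQ .$$

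*Proof.* For $x\in\mathbb R^d$ define

$$\Psi(x)=\min_{c\in\mathcal P}\Bigl\{\frac{F(c)-F(w^\star)}{\widehat\rho}+\frac12\|x-c\|^2\Bigr\}-\frac12\operatorname{dist}(x,\mathcal X)^2 .$$

In the convex setting the term involving $F$ is zero, so any $\widehat\rho>0$ will do. In both settings, the minimum at $x=x_k$ is attained at $c_k$.

For $c\in\mathcal P$ we have $F(c)\ge F(w^\star)$ and $\|x-c\|^2\ge\|\Pi x-c\|^2+\operatorname{dist}(x,\mathcal X)^2$. Also $w^\star\in\mathcal P$ and $\|x-w^\star\|\le D+\operatorname{dist}(x,\mathcal X)$. Hence

$$0\le\Psi(\Pi x)\le\Psi(x)\le\tfrac12D^2+D\operatorname{dist}(x,\mathcal X). \tag{6}$$

The point $x_{k+1}$ is either $x_k-\eta h_k$ or its projection, so $\Psi(x_{k+1})\le\Psi(x_k-\eta h_k)$. To bound the latter, take $c=c_k$ in the minimum, and use that $\frac12\operatorname{dist}(\cdot,\mathcal X)^2$ is convex with gradient $x-\Pi x$. This gives

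$$
\begin{aligned}
\Psi(x_{k+1})&\le\Psi(x_k)-\eta\langle h_k,x_k-c_k\rangle+\tfrac{\eta^2}2\|h_k\|^2+\eta\langle h_k,x_k-\Pi x_k\rangle\\
&=\Psi(x_k)-\eta\langle h_k,\Pi x_k-c_k\rangle+\tfrac{\eta^2}2\|h_k\|^2 .
\end{aligned}
$$

Sum over $\mathcal K$, divide by $\eta N$, and apply (6) with $\operatorname{dist}(x_{k_0},\mathcal X)\le\iota k_0\eta H$. This bounds the average of $\langle h_k,\Pi x_k-c_k\rangle$ by the first three terms of the claim. By Lemma 1 and Cauchy–Schwarz, replacing $\Pi x_k$ by $w_k$ costs at most $\kappa_2\eta HQ$. ∎

### A.3 Proximal geometry without multipliers

**Lemma 3.** *In the proximal setting, $\widehat w(\cdot)$ is continuous. With $\Lambda=(LD+\widehat\rho D^2/2)/\sigma_{\rm s}$, every $w\in\mathcal X$ satisfies*

$$\mu\|w-\widehat w(w)\|^2\le\langle\nabla F(w),w-\widehat w(w)\rangle+\Lambda\max\{G(w),0\}.$$

*Proof.* Write $\widehat w=\widehat w(w)$ and

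$$\psi_w(y)=\Phi_w(y)-\Phi_w(\widehat w)-\tfrac\mu2\|y-\widehat w\|^2 .$$

Since $\Phi_w$ is $\mu$-strongly convex and $\widehat w$ minimizes it over $\mathcal W$, the function $\psi_w$ is convex on $\mathcal X$ and nonnegative on $\mathcal W$. The Lipschitz and diameter bounds give $\psi_w\le\Lambda\sigma_{\rm s}$ on $\mathcal X$.

Let $t=\max\{G(w),0\}$. By convexity of $G$, the point $(\sigma_{\rm s}w+t\,w_{\rm feas})/(\sigma_{\rm s}+t)$ lies in $\mathcal W$. Hence $0\le\sigma_{\rm s}\psi_w(w)+t\,\psi_w(w_{\rm feas})$. Together with (3), this gives

$$-\Lambda t\le\psi_w(w)=F(w)-F(\widehat w)-\tfrac{\widehat\rho+\mu}2\|w-\widehat w\|^2\le\langle\nabla F(w),w-\widehat w\rangle-\mu\|w-\widehat w\|^2 .$$

For continuity, let $\widehat w'=\widehat w(w')$. The inequality $\psi_w(\widehat w')+\psi_{w'}(\widehat w)\ge0$ reads $\mu\|\widehat w-\widehat w'\|^2\le\widehat\rho\langle w-w',\widehat w-\widehat w'\rangle$. ∎

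In particular, $c_k$ is a measurable function of $w_k$.

### A.4 Moment estimates

For a real random variable $Y$, write $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$.

**Lemma 4 (Rio, 2009).** *For $p>2$ and finitely many real martingale differences $Y_t\in L^p$,*

$$\Bigl\|\sum_tY_t\Bigr\|_p^2\le(p-1)\sum_t\|Y_t\|_p^2 .$$

*Proof.* By induction, it suffices to show $\|S+Y\|_p^2\le\|S\|_p^2+(p-1)\|Y\|_p^2$ when $\mathbb E[Y\mid S]=0$ and $\|S\|_p>0$. The function $a(t)=\mathbb E|S+tY|^p$ is twice continuously differentiable. Conditional Jensen gives $a(t)\ge a(0)>0$ for all real $t$, so $a'(0)=0$. Hölder's inequality gives $a''\le p(p-1)a^{1-2/p}\|Y\|_p^2$. Therefore

$$(a^{2/p})''\le\tfrac2p\,a^{2/p-1}a''\le2(p-1)\|Y\|_p^2 .$$

Integrating twice over $[0,1]$ finishes the proof. ∎

**Lemma 5.** *Let $p=\log(8Km/\delta)$. Then $\mathbb P(\mathcal E)\ge1-\delta$ for*

$$\bar H=\bar Q=e^2(L+\sigma_{\rm g}\sqrt p),\qquad \bar M=2D\bar H\sqrt{p/N},$$

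$$\Gamma=ep\sqrt{2V}\,\bigl(\beta^{k_0}+\sqrt{p\alpha}\bigr)+\beta\kappa_1\eta\bar H\cdot
\begin{cases}L/\alpha&\text{direct or momentum},\\ (2L+\sigma_\Delta\sqrt p)\sqrt{p/\alpha}&\text{STORM},\end{cases}$$

*with the convention $0^0=1$.*

*Proof.* We show that $\|H\|_p\le\bar H/e$, $\|M\|_p\le\bar M/e$, and $\|T_k\|_p\le\Gamma/e$ for $k\in\mathcal K$. These are at most $K+3$ variables, and $Q\le H$. Markov's inequality then gives $\mathbb P(\mathcal E^c)\le(K+3)e^{-p}\le\delta$.

Note that $p>2$. Since $t^p\le(p/2)^{p/2}e^{t^2}$ for $t\ge0$, every $\sigma$-light $Y$ satisfies

$$(\mathbb E\|Y\|^p)^{1/p}\le\sigma\sqrt p. \tag{7}$$

**Gradients.** Condition on everything drawn up to and including $S_k$. By (7) and Minkowski's inequality, each $\|\widehat h_k^i\|$ has conditional $L^p$ norm at most $L+\sigma_{\rm g}\sqrt p$. Bounding $H^p$ by a sum of $Km$ terms gives

$$\|H\|_p\le(Km)^{1/p}(L+\sigma_{\rm g}\sqrt p)\le\bar H/e.$$

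The $N$ inner products in $M$ are martingale differences. Each is at most $D(L+H)$ in absolute value, so its $L^p$ norm is at most $2D\bar H/e$. Lemma 4 gives $\|M\|_p\le\bar M/e$.

**Constraint noise.** The random function $\Xi_k=\widehat G_k-G$ is centered and independent of earlier rounds. For fixed $w,w'$,

$$\|\Xi_k(w)\|_p\le p\sqrt{2V},\qquad \|\Xi_k(w)-\Xi_k(w')\|_p\le(2L+\sigma_\Delta\sqrt p)\|w-w'\|, \tag{8}$$

where the second bound is asserted only for STORM.

For the first bound, split $\Xi_k(w)$ into participation error and data error. By (7), the former has norm at most $\sigma_{\rm pp}\sqrt{p/m_{\rm val}}$. By (7) and Lemma 4 applied given $C_k$, the latter has norm at most $p\sigma_{\rm val}/\sqrt{m_{\rm val}B_{\rm val}}$. For the second bound, the participation error is at most $2L\|w-w'\|$, and the data error is bounded by Assumption 5, (7) and Minkowski's inequality.

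**Tracking.** Recursion (2) reads

$$T_k=\beta T_{k-1}+Y_k+\beta\bigl[G(w_{k-1})-G(u_k)\bigr],\qquad Y_k=\alpha\,\Xi_k(w_k)+\beta\bigl[\Xi_k(w_k)-\Xi_k(u_k)\bigr].$$

The $Y_k$ are martingale differences. Unrolling gives

$$T_k=\beta^k\,\Xi_0(w_0)+\sum_{t=1}^k\beta^{k-t}Y_t+{\rm lag}_k . \tag{9}$$

For STORM, ${\rm lag}_k=0$. In the other modes, $Y_t=\alpha\,\Xi_t(w_t)$, and Lemma 1 gives $|{\rm lag}_k|\le\beta L\kappa_1\eta H/\alpha$.

Apply (8) conditionally on the rounds before $t$, and take expectations of $p$-th powers. This gives $\|\Xi_t(w_t)\|_p\le p\sqrt{2V}$ and, for STORM,

$$\|\Xi_t(w_t)-\Xi_t(w_{t-1})\|_p\le(2L+\sigma_\Delta\sqrt p)\bigl(\mathbb E\|w_t-w_{t-1}\|^p\bigr)^{1/p}\le(2L+\sigma_\Delta\sqrt p)\,\kappa_1\eta\bar H/e .$$

The last step uses Lemma 1 inside an unconditional expectation, so $H$ need not be known at time $t$.

Since $\sum_{j\ge0}\beta^{2j}\le1/\alpha$, Lemma 4 bounds the $L^p$ norm of the sum in (9) by $\sqrt{p/\alpha}\,\max_t\|Y_t\|_p$. Adding the bounds on the three terms of (9) gives $\|T_k\|_p\le\Gamma/e$ for $k\ge k_0$. ∎

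### A.5 Detailed Theorem Statement and Proof

**Theorem 3.** *Let $\eta>0$, $\alpha\in(0,1]$ and $0\le k_0<K$. For any numbers $\bar H,\bar Q,\bar M,\Gamma\ge0$ defining $\mathcal E$, put*

$$R=\frac{D^2}{2\eta N}+\frac{\iota k_0D\bar H}N+\frac{\eta\bar Q^2}2+\kappa_2\eta\bar H\bar Q+\bar M ,$$

*and suppose $\theta\ge R+\Gamma$. On $\mathcal E$, the set $\mathcal A$ is nonempty, and $G\le\theta+\Gamma$ at $\bar w$ and at every $w_k$ with $k\in\mathcal A$. Moreover:*

*(a) in the convex setting, $F(\bar w)-F(w^\star)\le R$;*

*(b) in the proximal setting,*

$$\frac1{|\mathcal A|}\sum_{k\in\mathcal A}\|w_k-\widehat w(w_k)\|^2\le\frac{R+\Lambda(\theta+\Gamma)}\mu .$$

*Proof.* Put $a_k=\langle\bar h_k,w_k-c_k\rangle$. On $\mathcal E$, Lemma 2 and the definition of $M$ give $\sum_{k\in\mathcal K}(a_k-R)\le0$. For $k\in\mathcal K\setminus\mathcal A$, convexity of $G$ and feasibility of $c_k$ give

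$$a_k\ge G(w_k)-G(c_k)\ge Z_k-\Gamma>\theta-\Gamma\ge R .$$

Hence $\mathcal A\ne\varnothing$, and

$$\frac1{|\mathcal A|}\sum_{k\in\mathcal A}\langle\nabla F(w_k),w_k-c_k\rangle\le R. \tag{10}$$

For $k\in\mathcal A$ we have $G(w_k)\le Z_k+\Gamma\le\theta+\Gamma$, and convexity passes this bound to $\bar w$. Part (a) follows from (10) and convexity of $F$. Part (b) follows from (10) and Lemma 3. ∎

### A.6 Proof of Theorems 1 and 2

Take the numbers from Lemma 5, which do not depend on $\theta$, and set $\theta=R+\Gamma$.

For momentum and STORM, $\log K/(2\alpha)\le\frac12K^{2/3}\log K<0.6K$. Hence $N\ge K/5$ in all modes. For these two modes we also have $\beta^{k_0}\le e^{-\alpha k_0}\le K^{-1/2}$. Since $\kappa_1,\kappa_2=\mathcal O(1/q)$,

$$R=\widetilde{\mathcal O}\Bigl(\frac1{\eta K}+\frac{k_0}K+\frac\eta q+\frac1{\sqrt K}\Bigr).$$

Substituting the schedules gives the following bounds.

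- **Direct:** $R=\widetilde{\mathcal O}(K^{-1/2}/\sqrt q)$ and $\Gamma=\widetilde{\mathcal O}(\sqrt V)$.
- **Momentum:** both $R$ and $\Gamma=\widetilde{\mathcal O}\bigl(\sqrt\alpha+\eta/(q\alpha)\bigr)$ are $\widetilde{\mathcal O}(K^{-1/4}/\sqrt q)$.
- **STORM:** both $R$ and $\Gamma=\widetilde{\mathcal O}\bigl(\sqrt\alpha+\eta/(q\sqrt\alpha)\bigr)$ are $\widetilde{\mathcal O}(K^{-1/3}/\sqrt q)$.

Theorem 3 now gives Theorem 1. With Cauchy–Schwarz applied to part (b), it gives Theorem 2. ∎

**Remark (Heavier tails).** Beyond centering, the noise assumptions were used only through (7). Suppose instead that $(\mathbb E\|Y\|^p)^{1/p}\le\sigma p^a$ for a fixed $a\ge1/2$. Then the proof applies with each $\sigma$ replaced by $\sigma p^{a-1/2}$. In particular, Theorems 1 and 2 hold for sub-exponential noise.

## B Recovering the explicit constants

Theorems 3–5 of UMLH specify numerical thresholds. To recover them, we only need a sharper substitute for Lemma 5.

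Let $\delta'=\delta/5$ in direct mode and $\delta'=\delta/6$ otherwise. Put $\ell=\log(1/\delta')$, $\chi_n=0$, and

$$\chi_j^2=\sum_{r=1}^j\Bigl(\frac{n-j}{j(n-r)}\Bigr)^2\ \ (j<n),\qquad C_\Delta=L^2\chi_{m_{\rm val}}^2+\frac{\sigma_\Delta^2}{m_{\rm val}B_{\rm val}} .$$

**Lemma 6.** *We have $\mathbb P(\mathcal E)\ge1-\delta$ for*

$$\bar H=L+2\sigma_{\rm g}\sqrt{\frac{\log(2Km/\delta')}B},\qquad
\bar Q=L+2\sigma_{\rm g}\sqrt{\frac{\log2+\ell/N}{mB}},\qquad
\bar M=D\sqrt{\frac{2\ell}N\Bigl(L^2\chi_m^2+\frac{\sigma_{\rm g}^2}{mB}\Bigr)},$$

*with $\Gamma=\sqrt{2V\log(2K/\delta')}$ in direct mode, and otherwise*

$$\Gamma=\beta^{k_0}\sqrt{2V\log(2/\delta')}+\sqrt{\frac{2\nu\log(2K/\delta')}{\alpha(2-\alpha)}}+\omega .$$

*For momentum, $\nu=\alpha^2V$ and $\omega=\beta L\kappa_1\eta\bar H/\alpha$. For STORM, $\nu=2\alpha^2V+2C_\Delta(\kappa_1\eta\bar H)^2$ and $\omega=0$.*

*Proof.* Say that a real variable $Y$ has *proxy* $v$ if $\mathbb Ee^{\lambda Y}\le e^{\lambda^2v/2}$ for all $\lambda$. Proxies add under successive conditioning. By Cauchy–Schwarz, any sum of two variables with proxies $v,v'$ has proxy $2(v+v')$. We use three known facts and include their proofs.

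**(i)** *If $Y$ is $\sigma$-light, then $\langle u,Y\rangle$ has proxy $\sigma^2\|u\|^2$. The mean of $J$ independent $\sigma$-light vectors is $(2\sigma/\sqrt J)$-light.*

Take $\sigma=1$. For $s,t\ge0$,

$$(e^{s^2/2}-1)(e^{t^2}-1)\ge(e^{st/\sqrt2}-1)^2\ge e^{st}-1-st,$$

by Cauchy–Schwarz for power series and then comparison of coefficients. Hence $\mathbb E[e^{s\|Y\|}-s\|Y\|]\le e^{s^2/2}$. The first claim follows since $e^z-z\le e^a-a$ for $|z|\le a$.

The Hessian of $\cosh\|\cdot\|$ at $x+y$ has norm at most $\cosh\|x+y\|\le e^{\|y\|}\cosh\|x\|$. Taylor's formula with integral remainder therefore gives

$$\mathbb E\cosh\|x+sY\|\le\cosh\|x\|\cdot\mathbb E[e^{s\|Y\|}-s\|Y\|]\le e^{s^2/2}\cosh\|x\|.$$

So the sum $S$ of the $J$ vectors satisfies $\mathbb E\cosh(s\|S\|)\le e^{Js^2/2}$. Averaging over $s\sim\mathcal N(0,1/(2J))$ gives $\mathbb E\exp(\|S\|^2/(4J))\le\sqrt2$.

**(ii)** *The centered mean of $j$ draws without replacement from $n$ numbers in $[-a,a]$ has proxy $a^2\chi_j^2$.*

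Let $j<n$, and let $A_r$ be the mean of the numbers left after $r$ draws. Then $A_r$ is a martingale whose $r$-th increment ranges, given the past, over an interval of length at most $2a/(n-r)$. The centered sample mean equals $\frac{n-j}j(A_0-A_j)$. Now apply Hoeffding's (1963) lemma: a centered variable confined to an interval of length $2c$ has proxy $c^2$.

**(iii)** *If adapted variables $Y_t$ have predictable conditional proxies $v_t$, then for $v,z>0$,*

$$\mathbb P\Bigl(\sum_tY_t>\sqrt{2vz},\ \sum_tv_t\le v\Bigr)\le e^{-z}.$$

This is Markov's inequality for $\exp(\lambda\sum Y_t-\frac{\lambda^2}2\sum v_t)$, whose mean is at most one, with $\lambda=\sqrt{2z/v}$. The case $v=0$ follows by a limit.

**Gradients.** By (i) and a union bound over $Km$ batches, $\mathbb P(H>\bar H)\le\delta'$.

Write $h_k$ as the cohort mean of exact subgradients plus a noise term $\Delta_k$. By (i) and successive conditioning,

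$$\mathbb E\exp\Bigl(\frac{mB}{4\sigma_{\rm g}^2}\sum_{k\in\mathcal K}\|\Delta_k\|^2\Bigr)\le2^N .$$

Markov's inequality and the triangle inequality give $\mathbb P(Q>\bar Q)\le\delta'$.

By (i) and (ii), each inner product in $M$ has conditional proxy $D^2(L^2\chi_m^2+\sigma_{\rm g}^2/(mB))$. So (iii) gives $\mathbb P(M>\bar M)\le\delta'$ for each of the at most two versions of $M$.

**Tracking.** By (i), $\Xi_k(w)$ has proxy $V$. In direct mode $T_k=\Xi_k(w_k)$, so the tracking bound fails with probability at most $\delta'$.

In the other modes we use (9). Except with probability $\delta'$, we have $|\Xi_0(w_0)|\le\sqrt{2V\log(2/\delta')}$. By (i) and (ii), $Y_t$ has conditional proxy $\alpha^2V$ for momentum, and $2\alpha^2V+2C_\Delta\|w_t-w_{t-1}\|^2$ for STORM. On $\{H\le\bar H\}$, these proxies are at most $\nu$ by Lemma 1, and $|{\rm lag}_k|\le\omega$.

Apply (iii) to both signs of the sum in (9), for each $k\in\mathcal K$, with $v=\nu/(\alpha(2-\alpha))$ and $z=\log(2K/\delta')$. This adds at most $\delta'$ to the failure probability. The total is at most $5\delta'$ in direct mode and $6\delta'$ otherwise. ∎

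**Comparison with the original thresholds.** Each threshold in Theorems 3–5 of UMLH equals $R'+\Gamma'$, where $R',\Gamma'$ are obtained from the values of $R,\Gamma$ under Lemma 6 by the substitutions

$$\bar Q\to L+2\sigma_{\rm g}\sqrt{\frac{\log2+\ell/(mN)}B},\qquad
\bar M\to D\Bigl(L\chi_m+\frac{2\sigma_{\rm g}}{\sqrt{mB}}\Bigr)\sqrt{\frac{2\ell}N},$$

and, with compression,

$$\kappa_1\to\frac{8\sqrt2}{q_{\rm c}}+\frac{16\gamma_0\sqrt{2-q_0}}{q},\qquad
\kappa_2\to\frac{2n\gamma_{\rm c}}{mq_{\rm c}}+\frac{8\gamma_0\sqrt{2-q_0}}{q}.$$

No substitution decreases a value; for the last two, use (4). Their thresholds are therefore admissible in our Theorem 3. Their conclusions are those of our Theorem 3 with $R',\Gamma'$ in place of $R,\Gamma$, so all three explicit theorems follow as stated.

## C Technical distinction from the original analysis

The table compares Appendix A with the proof of UMLH.

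| Step | UMLH | Appendix A |
|---|---|---|
| Noise and client sampling | Moment generating functions, vector concentration, a Doob martingale (their Lemmas 2–3) | One scalar moment inequality |
| Unbounded movement in STORM | Stopped innovations (their Lemma 8) | Unconditional $L^p$ norms |
| Compression errors | Two squared recursions with Young's inequality (their Lemma 4) | The induction (5), used twice |
| Descent | Separate dual-averaging, projected and Moreau-envelope arguments | One potential |
| Slater's condition | Perturbation function, multiplier existence and multiplier bound (their Lemma 5) | One convex combination, with the same constant |

UMLH also use multipliers to interpret $\|w-\widehat w(w)\|$ as a KKT residual. That interpretation is not part of their theorems, and we do not revisit it.

## D Related works

The algorithm and Theorems 1 and 2 are due to UMLH, and we know of no other proof of them. We keep their division into descent, tracking and switching. The comparison of objective and constraint rounds in Theorem 3 is the classical switching argument (Polyak, 1967; Lan and Zhou, 2020). STORM is due to Cutkosky and Orabona (2019), and a common error recursion for momentum and STORM appears in Luo et al. (2026a).

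Virtual iterates are standard for error feedback (Stich et al., 2018), and Gao et al. (2025) combine them with dual averaging. Gruntkowska et al. (2023) observed that the downlink scheme is itself error feedback, a fact also used by Islamov et al. (2025).

Our potential joins two known ones. In the convex setting it equals, up to an affine term, the conjugate function of dual averaging (Nesterov, 2009) that UMLH use. In the proximal setting its restriction to $\mathcal X$ is a normalized constrained Moreau envelope (Davis and Drusvyatskiy, 2019; Huang and Lin, 2023). Juditsky et al. (2019) analyze lazy and greedy projections together for convex problems. Mixing with a Slater point is the device behind Robinson's (1975) error bound.

Deriving high-probability bounds from moments of logarithmic order is familiar in stochastic approximation (Bach and Moulines, 2013; Durmus et al., 2021). In Appendix B, fact (i) is what UMLH import from Luo et al. (2026b); we prove its vector part by the method of Pinelis (1994). Fact (ii) is Serfling's (1974) argument.
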